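# Optimal Rates for Clustering Noisy Time-Series with Delayed Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease subtypes are usually learned from short, noisy records that begin at an unknown stage of the disease. We determine how many patients this takes when $D$ biomarkers follow sigmoid trajectories and the entry time may depend arbitrarily on the subtype. For $D\ge2$ and almost every choice of slopes, the optimal error from $N$ patients is
$$N^{-1/2}\exp\big\{(\log N)^{D/(2D-1)+o(1)}\big\}.$$
Maximum likelihood attains this accuracy for trajectories, prevalences, membership probabilities and posterior stages, from two visits per patient at any fixed noise level. No method estimates prevalences or memberships faster, even when given the trajectories. With one biomarker and a common visit schedule, the optimal error is instead $N^{-\Theta(1/\log\log N)}$, for any fixed number of visits. A second biomarker thus reduces the sample complexity from superpolynomial to nearly parametric.

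## 1 Introduction

Patients who share a diagnosis often follow different courses, and clustering their longitudinal records is a standard way to look for subtypes. The records are short, noisy and misaligned. Each begins when the patient enters the dataset, which may be early or late in the disease. A difference between two patients can therefore reflect subtype, stage or noise.

Chen, Krishnan and Sontag [6] formalized this problem and introduced SubLign, a method that clusters and aligns at the same time. They proved that subtypes and delays are identifiable from noiseless data, by solving for each patient's curve. They left two problems open. Their proof does not extend to noisy measurements, and their learning algorithm assumes that entry time is independent of subtype.

With noise and few visits, no individual patient can be aligned or labeled exactly. One can still hope to learn the trajectories, the prevalence of each subtype, and the best rule for subtyping and staging a patient. We ask how large a cohort this requires, in the sigmoid model that [6] apply to both of their clinical datasets.

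To see the difficulty, follow two subtypes backward in time. Both approach the same healthy state, at which every biomarker is zero. No patient in the cohort need be near that state. Nevertheless, after noise is added, a small change in one subtype's entry times can imitate the addition of healthy patients to it. A similar change can imitate their removal from another subtype. The prevalences then move while the data barely change. The quality of this imitation determines the optimal rate.

Our contributions are the following.

1. We show that with $D\ge2$ biomarkers and generic slopes, maximum likelihood has error $N^{-1/2+o(1)}$. The result:
   - needs only two visits per patient, at times that may differ across patients;
   - holds at every fixed noise level;
   - allows an arbitrary entry-time distribution, on a bounded window, within each subtype.
2. We prove a matching lower bound. Delayed entry multiplies the parametric error by $\exp\{(\log N)^{D/(2D-1)+o(1)}\}$.
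3. We show that with one biomarker and a common schedule, accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ patients.

## 2 Related Work

Sigmoid trajectories with latent time shifts are widely used to model progression [12, 18], and several methods combine staging with subtyping [6, 15, 20]. Jawad and Ravindra [11] give detection and assignment thresholds for branching trajectories, with upper bounds that assume known progression times. In multi-reference alignment [17], the shifts act through a compact group and can be removed exactly by polynomial invariants.

The closest statistical result is due to Aragam and Tai [1]. They study a mixture of two components, each a Gaussian convolved with an unknown density on its own interval. They show that learning the components takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Our Theorem 2 finds the same barrier for prevalences on sigmoid curves, and our lower bounds use their idea of imitating a Gaussian centered outside the support. Theorem 1 shows that generic multivariate trajectories escape the barrier, and identifies the rate that replaces it.

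Related work on measurement error estimates regression parameters [3] or an algebraic support [10]. Clustering also requires dividing the latent mass among the curves, and our generic curves are not algebraic. Our test polynomials are moment conditions in the spirit of exact and approximate functional differencing [2, 8].

Several other ingredients have precedents. Diophantine approximation affects rates in boxcar deconvolution [13] and polynomial growth on exponential curves [5]. Lemma 1 follows standard entropy arguments for Gaussian mixtures [9], and Lemma 4 is an inequality of Coppersmith–Rivlin type [7]. Multiplying a Chebyshev polynomial by prescribed linear factors, as we do in Appendix D, is a device from [4, 14].

## 3 Subtyping and Alignment under Noise

**Generative model.** Fix integers $K\ge2$, $D\ge1$ and $M\ge2$, a noise level $\sigma>0$, and a compact interval $I$ of positive length. A *schedule* $x$ lists between $2$ and $M$ visit times. The first is $x_1=0$, and the others lie in a fixed interval $[h_-,h_+]\subset(0,\infty)$. Patient $i$ has a deterministic schedule $X_i=(x_{i,m})_m$. Independently across patients,

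$$
\begin{aligned}
&\Pr(s_i=k,\ \delta_i\in dt)=\mu_k(dt),\qquad k=1,\dots,K,\\
&y_{i,m}[d]=f\big(a_{s_i,d}(x_{i,m}+\delta_i)+b_{s_i,d}\big)+\sigma\xi_{i,m,d}.
\end{aligned}\tag{1}
$$

Here $f(u)=1/(1+e^{-u})$, and the $\xi_{i,m,d}$ are independent standard Gaussians, independent of the subtype $s_i$ and the delay $\delta_i$. We observe only $X_i$ and $Y_i=(y_{i,m}[d])_{m,d}$.

The tuple $\mu=(\mu_k)$ belongs to the set $\mathcal M$ of $K$-tuples of nonnegative measures on $I$ with total mass one. The prevalence of subtype $k$ is $\pi_k=\mu_k(I)$. For a fixed $\pi_-\in(0,1/K)$, let $\mathcal M_+$ be the subset on which every $\pi_k\ge\pi_-$.

**Parameterization.** The trajectory parameter $\theta=(a,b)$ lies in the compact set $\Theta$ defined by
$$0<a_-\le a_{k,d}\le a_+,\qquad |b_{k,d}|\le b_+,\qquad b_{k,1}=0,\qquad a_{1,1}\le\dots\le a_{K,1}.$$
The last two conditions are conventions. They start each subtype's clock when its first biomarker reaches $1/2$, and they fix the labels.

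Let $\gamma_{k,x}(t)$ be the vector with entries $f(a_{k,d}(x_m+t)+b_{k,d})$, and let $\phi$ be the noise density in the same dimension. Define
$$p_{k,q,x}(y)=\int_I t^q\phi(y-\gamma_{k,x}(t))\,\mu_k(dt)\quad(q=0,1),\qquad p_x=\sum_kp_{k,0,x}.$$

### 3.1 Step 1: Learning

We use the Kiefer–Wolfowitz maximum likelihood estimator [16]:
$$(\hat\theta,\hat\mu)\in\arg\max_{\Theta\times\mathcal M}\ \sum_{i=1}^N\log p_{X_i}(Y_i).$$
A maximizer exists by compactness. SubLign optimizes a delay for each patient, whereas this estimator integrates the delays against a fitted distribution for each subtype.

### 3.2 Step 2: Obtaining Subtypes and Stages

For a patient with schedule $x$ and record $y$, the membership probabilities and the posterior mean stage are
$$g_{k,x}(y)=\frac{p_{k,0,x}(y)}{p_x(y)},\qquad \bar\delta_x(y)=\sum_k\frac{p_{k,1,x}(y)}{p_x(y)}.$$
We estimate them by substituting $(\hat\theta,\hat\mu)$. The errors are
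$$\mathrm{Err}_{\rm prev}=\sum_k|\hat\pi_k-\pi_k|,\qquad
\mathrm{Err}_{\rm memb}=\frac1N\sum_{i,k}\int|\hat g_{k,X_i}-g_{k,X_i}|\,p_{X_i}.$$
We define $\mathrm{Err}_{\rm stage}$ like $\mathrm{Err}_{\rm memb}$, with $\bar\delta$ in place of the $g_k$, and put
$$\mathrm{Err}=|\hat\theta-\theta|+\mathrm{Err}_{\rm prev}+\mathrm{Err}_{\rm memb}+\mathrm{Err}_{\rm stage}.$$
On new patients with the same schedules, the rule $\arg\max_k\hat g_{k,x}$ has misclassification rate within $\mathrm{Err}_{\rm memb}$ of the Bayes rule.

## 4 Optimal rates under a noisy model

We use two assumptions on the true slopes.

**Assumption 1.** The slopes $a_{1,1},\dots,a_{K,1}$ of the first biomarker are distinct.

**Assumption 2.** We have $D\ge2$, and for every $\eta>0$ there is $c>0$ such that
$$\prod_{d=2}^D\operatorname{dist}\Big(m\,\frac{a_{k,d}}{a_{k,1}},\ \mathbb Z\Big)\ge c\,m^{-1-\eta}\qquad\text{for all }k\text{ and all integers }m\ge1.$$

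Both hold for Lebesgue-almost every choice of slopes. For Assumption 2, apply Markov's inequality and Borel–Cantelli, using that $\operatorname{dist}(\cdot,\mathbb Z)^{-s}$ is locally integrable for $s<1$.

**Theorem 1.** *Let $\theta$ satisfy Assumptions 1 and 2, let $\beta=D/(2D-1)$, and let $\eta>0$. The following hold for all large $N$ and all schedules.*

*(a) For every $\mu\in\mathcal M_+$, with probability at least $1-1/N$, maximum likelihood satisfies*
$$\mathrm{Err}\le N^{-1/2}\exp\{(\log N)^{\beta+\eta}\}.$$

*(b) For every estimator, even one that knows $\theta$, there is $\mu\in\mathcal M_+$ under which, with probability at least $1/3$,*
$$\mathrm{Err}_{\rm prev}\ge N^{-1/2}\exp\{(\log N)^{\beta-\eta}\}.$$
*The same statement holds for $\mathrm{Err}_{\rm memb}$.*

Call subtype $k$ *commensurable* if all ratios $a_{k,d}/a_{k,1}$ are rational. When $D=1$, every subtype is commensurable.

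**Theorem 2.** *Let $D\ge1$ and let $\theta$ satisfy Assumption 1. There are $c,C>0$ such that the following hold for all large $N$.*

*(a) For all schedules, Theorem 1(a) holds with the bound $N^{-c/\log\log N}$.*

*(b) If two subtypes are commensurable and all patients share one schedule, Theorem 1(b) holds with the bound $N^{-C/\log\log N}$.*

*(c) If two subtypes are commensurable, then for all schedules Theorem 1(b) holds with the bound $N^{-1/2+c}$.*

**Proof sketch:** Full proofs are in the appendix. Put $E\approx\log N$. Maximum likelihood learns the density of the records almost parametrically, and this remains true after the latent distribution is reweighted by a polynomial of moderate norm. Two visits give a polynomial that vanishes on every subtype's curve except one. On the remaining curve it leaves a weight that vanishes at the healthy state. The main task is to divide this weight out.

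Along a trajectory, polynomials in the biomarkers are, up to a common factor, sums of exponentials with frequencies $\sum_d j_da_{k,d}$, $j\in\mathbb N^D$. About $\Lambda^D$ of these frequencies lie below $\Lambda$. Reaching accuracy $e^{-E}$ calls for interpolation nodes of which about $\sqrt{E\Lambda}$ lie below $\Lambda$. The two counts meet at $\Lambda=E^{1/(2D-1)}$, and the shortage below that point costs a factor of about $\exp(\Lambda^D)=\exp(E^\beta)$. A multiscale construction pays this cost only once. A dual polynomial, vanishing at the low frequencies, shows that it must be paid.

**Remarks:**

*On the assumptions:* The threshold on $N$ in Theorem 1 depends on $\theta$. Some such dependence is necessary, by Theorem 2(b), because commensurable slopes are dense. The estimator does not need to know which case holds.

*On dependence between subtype and entry:* The alternatives in Theorem 1(b) have entry densities within $N^{-1/2+o(1)}$ of uniform, in the supremum norm. A vanishing departure from SubLign's independence assumption is enough to rule out the rate $N^{-1/2}(\log N)^C$ for every $C$.

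## 5 Discussion

For sigmoid trajectories, subtyping and alignment remain possible under noise and subtype-dependent entry. Their difficulty depends sharply on what is measured. One biomarker on a common schedule gives no polynomial rate, whatever the fixed number of visits. Two generic biomarkers at two visits give a nearly parametric rate.

The results are asymptotic, and the factor in Theorem 1 can be substantial at realistic cohort sizes. We take $K$ and $\sigma$ as known, and we do not address the cost of maximizing the likelihood. For commensurable slopes and varying schedules, Theorem 2 leaves the exact rate open. Continuous variation within subtypes, which SubLign's neural decoder permits, is a further open direction.

## References

1. B. Aragam, W. M. Tai. Tight bounds on the hardness of learning simple nonparametric mixtures. COLT, 2023.
2. S. Bonhomme. Functional differencing. *Econometrica*, 2012.
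3. C. Butucea, M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.
4. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
5. D. Coman, E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. arXiv:1009.4408.
6. I. Y. Chen, R. G. Krishnan, D. Sontag. Clustering interval-censored time-series for disease phenotyping. arXiv:2102.07005.
7. D. Coppersmith, T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
8. G. Dhaene, M. Weidner. Approximate functional differencing. arXiv:2301.13736.
9. S. Ghosal, A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.
10. A. González-Sanz, G. Mordant, Á. Samperio, B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
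11. T. Jawad, V. Ravindra. When is branching structure learnable? arXiv:2612.47037.
12. B. Jedynak et al. A computational neurodegenerative disease progression score. *NeuroImage*, 2012.
13. I. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 2004.
14. J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
15. S. Kaisaridi et al. A mixture model for subtype identification in the context of disease progression modeling. arXiv:2603.04286.
16. J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 1956.
17. A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.
18. J.-B. Schiratti, S. Allassonnière, O. Colliot, S. Durrleman. Learning spatiotemporal trajectories from manifold-valued longitudinal data. NeurIPS, 2015.
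19. E. M. Stein. Functions of exponential type. *Ann. of Math.*, 1957.
20. A. Young et al. Uncovering the heterogeneity and temporal complexity of neurodegenerative diseases with Subtype and Stage Inference. *Nature Communications*, 2018.

# Appendix

- Appendix A bounds the density error and the effect of polynomial reweighting.
- Appendix B constructs the polynomials used for subtyping and alignment.
- Appendix C proves the upper bounds.
- Appendix D proves the lower bounds.

Constants $c,C>0$ may change from line to line. They may depend on the fixed quantities of Section 3, on the true $\theta$ and on $\eta$. They never depend on $N$, $\mu$, the schedule, or the large integer $E$.

## A Density Estimation and Reweighting

Put $\Gamma^\pm(y)=\phi(y)\exp\{\pm2(|y|_1+MD)/\sigma^2\}$. For complex $z$ whose coordinates have modulus at most one,
$$|\phi(y-z)|\le\Gamma^+(y),\qquad p_x\ge\Gamma^-,\qquad \int\Gamma^++\int\frac{(\Gamma^+)^2}{\Gamma^-}\le C.\tag{2}$$
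The coordinates of $\gamma_{k,x}$ are holomorphic and bounded by one on the strip $\Sigma=\{|\operatorname{Im}t|<\pi/(2a_+)\}$. If primes denote a second parameter, then for $t\in I$,
$$|\phi(y-\gamma_{k,x}(t))-\phi(y-\gamma'_{k,x}(t))|\le C|\theta-\theta'|\,\Gamma^+(y).\tag{3}$$

We also use Bernstein's growth inequality. If $\deg P\le n$ and $|P|\le1$ on a real interval of length $B$, then
$$|P(\lambda)|\le\exp\big(2n\sqrt{R/B}\big)\tag{4}$$
for every complex $\lambda$ within distance $R$ of that interval.

**Lemma 1.** *With probability at least $1-1/N$,*
$$\frac1N\sum_i\|\hat p_{X_i}-p_{X_i}\|_1\le \frac{C\log N}{\sqrt N}.$$

*Proof.* Take $n=\lceil C\log N\rceil$. By analyticity on $\Sigma$, the function $t\mapsto\phi(y-\gamma_{k,x}(t))$ is within $N^{-2}\Gamma^+(y)$ on $I$ of its Chebyshev expansion of degree $n$. The coefficients are bounded by $2\Gamma^+(y)$.

Partition $\Theta\times\mathcal M$ into cells on which $\theta$ varies by at most $N^{-2}$, and each of the first $n+1$ Chebyshev moments of each $\mu_k$ varies by at most $N^{-2}/(n+1)$. This needs at most $\exp(C\log^2N)$ cells. Choose a representative with densities $p^*_x$ in each. By (3), every density in the cell is within $C_1N^{-2}\Gamma^+$ of $p_x^*$, for all $x$.

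Put $u_x=p_x^*+C_1N^{-2}\Gamma^+$. If the cell contains a maximizer, then $\prod_i u_{X_i}(Y_i)/p_{X_i}(Y_i)\ge1$. By Markov's inequality, this has probability at most
$$\prod_i\int\sqrt{u_{X_i}p_{X_i}}\le\prod_i\Big(1-\tfrac18\|p^*_{X_i}-p_{X_i}\|_1^2+\tfrac CN\Big)\le C\exp\Big(-\tfrac18\sum_i\|p^*_{X_i}-p_{X_i}\|_1^2\Big).$$
A union bound excludes all cells in which the last sum exceeds $C\log^2N$. Cauchy–Schwarz finishes the proof. ∎

For a polynomial $H=\sum_jc_jz^j$, define the submultiplicative norm $\|H\|_E=\sum_j|c_j|E^{|j|}$.

**Lemma 2.** *Let $\nu$ be a signed measure on $[0,1]^n$, $n\le MD$, with total variation at most $2$. For large $E$ and every polynomial $H$,*
$$\Big|\int H\,d\nu\Big|\le\|(H\nu)*\phi\|_1\le\|H\|_E\big(\|\nu*\phi\|_1+e^{-E}\big).$$

*Proof.* Put $F=\nu*\phi$ and $\epsilon=\|F\|_1+e^{-E}$. Differentiation gives
$$(z_1\nu)*\phi=y_1F+\sigma^2\partial_1F.$$
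Gaussian moment bounds show that $\|y_1^EF\|_1^{1/E}$ and $\|\partial_1^EF\|_1^{1/E}$ are at most $C\sqrt E$. Hölder's inequality and the $L^1$ Kolmogorov inequality [19], applied along lines, give
$$\|y_1F\|_1\le\|F\|_1^{1-1/E}\|y_1^EF\|_1^{1/E},\qquad
\|\partial_1F\|_1\le2\|F\|_1^{1-1/E}\|\partial_1^EF\|_1^{1/E}.$$
Since $\|F\|_1^{1-1/E}\le e\epsilon$, we obtain
$$\|(z_1\nu)*\phi\|_1+e^{-E}\le C\sqrt E\,\epsilon\le E\epsilon.$$
The same holds for each coordinate, and $z_1\nu$ again has total variation at most $2$. Iterate to handle monomials, then sum. ∎

## B Polynomials along a Trajectory

Assumption 2 holds throughout this appendix. Fix a subtype and drop its index. Write
$$z_d(t)=f(a_dt+b_d),\qquad \alpha_d=a_d/a_1,\qquad \bar a=\sum_da_d,\qquad w(z)=(z(1-z))^{K-1}.$$
Let $\mathcal J_L=\{K,\dots,L-K\}^D$ and $S_L=\{j\cdot a:j\in\mathcal J_L\}$.

### B.1 Available frequencies

**Lemma 3.** *Fix $\xi\in(0,1)$. For all large $\Lambda$ and all $L$, every point of $[\Lambda,\bar aL-\Lambda]$ is within $\Lambda^{1-D+\xi}$ of $S_L$.*

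*Proof.* Constants here may depend on $\xi$. Put $R=\lfloor\Lambda/\log\Lambda\rfloor$ and $m_0=\lfloor R^{D-1-\xi/2}\rfloor$. Assumption 2 gives
$$\max_{d\ge2}\operatorname{dist}(m\alpha_d,\mathbb Z)\ge R^{-1+c}\qquad(1\le m\le m_0).$$
Fix an integer $\kappa\ge D/c$. Let $j_2,\dots,j_D$ be independent, each a sum of $\kappa$ independent uniform variables on $\{1,\dots,R\}$. Put $Z=\sum_{d\ge2}j_d\alpha_d$. Summing geometric series gives $|\mathbb Ee^{2\pi imZ}|\le R^{-D}$ for $1\le m\le m_0$.

By the Erdős–Turán inequality, the probability that $Z \bmod 1$ lies in an arc differs from the arc's length by at most
$$C\Big(\frac1{m_0}+\sum_{m\le m_0}\frac{R^{-D}}m\Big)\le\frac C{m_0}.$$
So every $\lambda'\in[0,\bar a]$ is within $C/m_0\le\Lambda^{1-D+\xi}$ of $j'\cdot a$, for some integer vector with $|j'|_\infty\le CR$.

Given $\lambda\in[\Lambda,\bar aL-\Lambda]$, write $\lambda=l\bar a+\lambda'$ with $l=\lfloor\lambda/\bar a\rfloor$. Then $(l,\dots,l)+j'\in\mathcal J_L$, because $R=o(\Lambda)$. ∎

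**Lemma 4.** *Let $0<\Lambda\le B/8$, and let $\ell\ge4n\sqrt{\Lambda/B}$ be a positive integer. Suppose every point of $[\Lambda,B-\Lambda]$ is within $\Lambda/(20\ell)$ of a finite set $S\subset\mathbb R$. Then every polynomial $P$ of degree at most $n$ satisfies*
$$\max_{[0,B]}|P|\le e^{4\ell}\max_S|P|.$$

*Proof.* Let $A$ be the maximum of $|P|$ on $[2\Lambda,B-2\Lambda]$, attained at $\lambda_0$. By (4), $|P|\le e^\ell A$ within distance $2\Lambda$ of that interval, and in particular on $[0,B]$.

Put $h=\Lambda/(5\ell)$. For $i=1,\dots,\ell$, choose $\lambda_i\in S$ within $h/4$ of $\lambda_0+ih$. Then
$$|\lambda_i-\lambda_0|\le\tfrac54ih\le\Lambda/4,\qquad|\lambda_i-\lambda_j|\ge|i-j|h/2.$$
Interpolate $P$ at these $\ell$ nodes. The $i$th Lagrange polynomial has modulus at most $(5/2)^{\ell-1}\binom\ell i$ at $\lambda_0$, and these bounds sum to at most $5^\ell$. The interpolation error at $\lambda_0$ is
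$$\frac1{2\pi i}\oint_{|\zeta-\lambda_0|=2\Lambda}\frac{P(\zeta)}{\zeta-\lambda_0}\prod_{j=1}^\ell\frac{\lambda_0-\lambda_j}{\zeta-\lambda_j}\,d\zeta,$$
whose modulus is at most $(e/7)^\ell A\le A/2$. Hence $A\le2\cdot5^\ell\max_S|P|$. Finally, $2(5e)^\ell\le e^{4\ell}$. ∎

### B.2 Dividing out the weight

**Proposition 5.** *Let $\eta>0$ and $q\in\{0,1\}$. For large $E$, there is a polynomial $H$ in $D$ variables such that*
$$\|H\|_E\le\exp(E^{\beta+\eta}),\qquad \sup_{t\in I}\big|w(z_1(t))H(z(t))-t^q\big|\le e^{-E}.$$

*Proof.* It suffices to take $\eta<1/12$ and prove the norm bound with exponent $\beta+4\eta$.

**Step 1: Choose the scales.** Fix an integer $r\ge2$ with $(1-\beta)/(r-1)\le\eta/2$. For $1\le i\le r$, set
$$L_i=\big\lceil E^{\beta+(1-\beta)(i-1)/(r-1)}\big\rceil,\qquad n_i=\big\lceil40^{-i}E^{1/2+\eta}\sqrt{L_i}\big\rceil.$$
Also set $\Lambda=E^{1/(2D-1)+2\eta}$ and $\ell=\lceil E^{\beta+3\eta}\rceil$.

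We have $L_r=E$, $n_i\ge cE^\eta L_i$ and $\beta\le2/3$. Therefore, for large $E$ and $1\le i<r$,
$$n_{i+1}\sqrt{L_i/L_{i+1}}\le n_i/20,\qquad \ell+L_{i+1}\log E=o(n_i),\qquad \ell+E=o(n_r).\tag{5}$$
Moreover,
$$\Lambda=o(L_1),\qquad n_i\sqrt{\Lambda/L_i}=O(E^{\beta+2\eta})=o(\ell),\qquad\Lambda^D\ge E^{\beta+4\eta}.$$
Lemma 3 with $\xi=\eta/2$ thus supplies the spacing required by Lemma 4. For $1\le i\le r$ we obtain
$$\max_{[0,\bar aL_i]}|P|\le e^{4\ell}\max_{S_{L_i}}|P|\qquad(\deg P\le n_i).\tag{6}$$

**Step 2: Correct the residual repeatedly.** Define
$$\Pi(t)=\prod_d(1+e^{a_dt+b_d}),\qquad\Phi_{L,j}(z)=e^{-j\cdot b}\prod_dz_d^{j_d}(1-z_d)^{L-j_d}.$$
Then $\Phi_{L,j}(z(t))=e^{(j\cdot a)t}\Pi(t)^{-L}$. For $j\in\mathcal J_L$, the quotient $\Phi_{L,j}/w(z_1)$ is a polynomial of $\|\cdot\|_E$-norm at most $e^{CL\log E}$.

We construct polynomials $H_i$ and linear functionals $\mathcal R_i$ such that
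$$t^q-w(z_1(t))\sum_{l=1}^iH_l(z(t))=\Pi(t)^{-L_i}\,\mathcal R_i(\lambda\mapsto e^{t\lambda}).\tag{7}$$
Each $\mathcal R_i$ is a finite combination of evaluations and first derivatives at points of $[0,\bar aL_i]$. Write $|\mathcal R_i|$ for the sum of the absolute values of its coefficients. Start with $L_0=0$ and $\mathcal R_0P=P^{(q)}(0)$.

Given $\mathcal R_i$, expand $\Pi(t)^{L_{i+1}-L_i}=\sum_u\kappa_ue^{ut}$. Here $0\le u\le\bar a(L_{i+1}-L_i)$ and $\sum_u|\kappa_u|\le e^{CL_{i+1}}$. Put
$$\mathcal R_i^+P=\sum_u\kappa_u\mathcal R_i\big(P(u+\cdot)\big).$$
Let $\rho_i$ be the norm of $\mathcal R_i^+$ on polynomials of degree at most $n_{i+1}$, equipped with the supremum norm on $[0,\bar aL_{i+1}]$. By (6) and Hahn–Banach, there are real numbers $c_j$, $j\in\mathcal J_{L_{i+1}}$, with
$$\mathcal R_i^+P=\sum_jc_jP(j\cdot a)\quad(\deg P\le n_{i+1}),\qquad\sum_j|c_j|\le e^{4\ell}\rho_i.$$
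Define
$$H_{i+1}=\sum_jc_j\Phi_{L_{i+1},j}/w(z_1),\qquad\mathcal R_{i+1}F=\mathcal R_i^+F-\sum_jc_jF(j\cdot a).$$
Then (7) holds for $i+1$, and $\mathcal R_{i+1}$ annihilates polynomials of degree at most $n_{i+1}$.

**Step 3: Bound the corrections.** Markov's polynomial inequality gives $\rho_0\le e^{CL_1}n_1^2$. Since $L_1\log E=o(\ell)$, both $\|H_1\|_E$ and $|\mathcal R_1|$ are at most $e^{5\ell}$.

For $i\ge1$ and entire $F$, subtract from $F$ its Taylor polynomial of degree $n_i$ at zero. Cauchy's estimate gives
$$|\mathcal R_iF|\le C|\mathcal R_i|\,4^{-n_i}\max_{|\lambda|\le8\bar aL_i}|F(\lambda)|.\tag{8}$$

Suppose inductively that $|\mathcal R_i|\le e^{5\ell+CL_i}$, where $1\le i<r$. Let $P$ have degree at most $n_{i+1}$ and be bounded by one on $[0,\bar aL_{i+1}]$. By (4) and (5),
$$|P(u+\lambda)|\le\exp\big(2n_{i+1}\sqrt{8L_i/L_{i+1}}\big)\le e^{0.3n_i}\qquad(|\lambda|\le8\bar aL_i).$$
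Thus (8) gives $\rho_i\le e^{CL_{i+1}}|\mathcal R_i|e^{-n_i}$. By (5), $\sum_j|c_j|\le e^{-n_i/2}$ and $\|H_{i+1}\|_E\le1$. Also $|\mathcal R_{i+1}|\le e^{CL_{i+1}}|\mathcal R_i|+1$. This continues the induction, which has a fixed number of steps.

Take $H=\sum_{i\le r}H_i$. Its norm is at most $e^{5\ell}+r\le\exp(E^{\beta+4\eta})$. Since $\Pi\ge1$, equations (5), (7) and (8) bound its error on $I$ by $e^{5\ell+CE}4^{-n_r}\le e^{-E}$. ∎

### B.3 Aligning two biomarkers

**Proposition 6.** *Fix $d\ge2$ and $|b'|\le b_+$. For large $E$, with $A=C\sqrt E\log^3E$, there is a polynomial $G$ with $\|G\|_E\le e^A$ and the following property. For every $|b|\le b_+$ and $t\in I$,*
$$\big|G(f(a_1t),f(a_dt+b))-(b-b')\psi_b(t)\big|\le e^{-E},\qquad\text{where }\psi_b(t)\ge e^{-A}.$$
*The constants do not depend on $b$ or $b'$.*

*Proof.* Put $\alpha=\alpha_d$, $\omega=e^{2\pi i\alpha}$, $r=\lceil\sqrt E\rceil$, $\varsigma=\log^2E$ and $J=\lceil\varsigma\sqrt E\rceil$. The polynomial
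$$\chi(X)=\prod_{|l|\le r}(X-\omega^l)=\sum_{l=0}^{2r+1}\chi_lX^l$$
has real coefficients, and $\sum_l|\chi_l|\le2^{2r+1}$. Define
$$G=\sum_{l=0}^{2r+1}\sum_{|j|\le J}\chi_l\,e^{-lb'-(j+l\alpha)^2/(2\varsigma)}\,z_1^{J+j}(1-z_1)^{J-j}z_d^l(1-z_d)^{2r+1-l}.$$
Then $\|G\|_E\le e^{CJ\log E}\le e^A$.

Write $\tau=a_1t$ and $\zeta=e^{b-b'}$. On the curve in the statement, $G$ equals
$$(z_1(1-z_1))^J(1-z_d)^{2r+1}e^{\varsigma\tau^2/2}\ \sum_l\chi_l\zeta^l\sum_{|j|\le J}e^{-(j+l\alpha-\varsigma\tau)^2/(2\varsigma)}.$$
The factor before the sums lies in $[e^{-CJ},1]$. Extending the inner sum to $\mathbb Z$ changes the double sum by at most $e^{Cr}\sum_{|j|>J}e^{-j^2/(8\varsigma)}\le e^{-2E}$. By Poisson summation, the extended double sum is
$$\sqrt{2\pi\varsigma}\sum_{m\in\mathbb Z}e^{-2\pi^2\varsigma m^2-2\pi im\varsigma\tau}\chi(\zeta\omega^m).$$
The terms with $|m|>r$ contribute at most $e^{-2E}$.

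Assumption 2 gives $|\zeta-\omega^l|\ge c\operatorname{dist}(l\alpha,\mathbb Z)\ge cr^{-2}$ for $1\le|l|\le r$. For $|m|\le r$, the product
$$|\chi(\zeta\omega^m)|=\prod_{l=-r-m}^{r-m}|\zeta-\omega^l|$$
is obtained from $|\chi(\zeta)|$ by replacing $|m|$ factors, none with $l=0$. It is therefore at most $(Cr^2)^{|m|}|\chi(\zeta)|$.

For large $E$, $\sum_{m\ne0}e^{-2\pi^2\varsigma m^2}(Cr^2)^{|m|}\le1/2$. So the sum over $|m|\le r$, which is real, equals $\chi(\zeta)$ times a number in $[1/2,3/2]$. Finally,
$$\chi(\zeta)=(e^{b-b'}-1)\prod_{l=1}^r|\zeta-\omega^l|^2$$
equals $b-b'$ times a number that is at least $e^{-Cr\log r}$. ∎

## C Upper Bounds

Fix a schedule $x$ and omit it from the notation. Let $\theta$ satisfy Assumption 1, let $\mu\in\mathcal M_+$, and let $(\theta',\mu')\in\Theta\times\mathcal M$ be arbitrary. Put
$$\epsilon=\|p-p'\|_1+e^{-E},\qquad\Delta=|\theta-\theta'|+\sum_{k,q}\|p_{k,q}-p'_{k,q}\|_1.$$

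**Proposition 7.** *For large $E$, uniformly in $x,\mu,\theta',\mu'$:*

*(a) if Assumption 2 holds, then $\Delta\le\exp(E^{\beta+\eta})\,\epsilon$;*

*(b) in all cases, $\Delta\le e^{E/4}\epsilon+e^{-cE/\log E}$.*

*Proof.* Since $\Delta\le C$, we may assume $\epsilon\le e^{-\sqrt E}$. Let $Q$ and $Q'$ be the two laws of the noiseless record $\gamma_s(\delta)$, with coordinates $z_{m,d}$. Lemma 2 gives
$$\Big|\int H\,d(Q-Q')\Big|\le\|(H(Q-Q'))*\phi\|_1\le\|H\|_E\,\epsilon.\tag{9}$$

We will replace coordinates of $\theta'$ by their true values once they are shown to be close. By (3), a replacement of size $\epsilon_1$ changes $\Delta$ and $\epsilon$ by at most $C\epsilon_1$.

**Step 1: Recover the first slopes.** Put
$$U_d=z_{1,d}(1-z_{2,d}),\qquad V_d=z_{2,d}(1-z_{1,d}),\qquad r_{k,d}=e^{a_{k,d}x_2}.$$
On $\gamma_k(I)$ we have $U_d\ge c$ and $V_d=r_{k,d}U_d$. The polynomial
$$\prod_l(V_1-r'_{l,1}U_1)\prod_{l\ne k}(V_1-r_{l,1}U_1)$$
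vanishes on all primed curves and on all true curves except $\gamma_k$. On $\gamma_k$ it is a constant multiple of $U_1^{2K-1}$. By (9), Assumption 1 and $\pi_k\ge\pi_-$,
$$\prod_l|r_{k,1}-r'_{l,1}|\le E^C\epsilon=o(1).$$
Each of the $K$ separated numbers $r_{k,1}$ is therefore within $o(1)$ of a different primed number. Both lists are ordered, so that number is $r'_{k,1}$, and the other factors are at least $c$. Hence $|a_{k,1}-a'_{k,1}|\le E^C\epsilon$. Replace these slopes.

**Step 2: Isolate each subtype.** Define
$$W_k=\prod_{l\ne k}\frac{(V_1-r_{l,1}U_1)\big(1+(r_{k,1}-1)z_{1,1}\big)}{r_{k,1}-r_{l,1}}.$$
On curve $k$, we have $U_1(1+(r_{k,1}-1)z_{1,1})=z_{1,1}(1-z_{1,1})$. In both models, therefore, $W_k=w(z_{1,1})\ge c$ on curve $k$, and $W_k=0$ on the other curves. Also $\|W_k\|_E\le E^C$.

Applying (9) to $W_k(V_d-r'_{k,d}U_d)$ gives $|a_{k,d}-a'_{k,d}|\le E^C\epsilon$. Replace the remaining slopes.

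**Step 3: Recover the intercepts under Assumption 2.** Take $G(z_{1,1},z_{1,d})$ from Proposition 6 with $b'=b'_{k,d}$. Then
$$\Big|\int W_kG\,dQ'\Big|\le e^{-E},\qquad\Big|\int W_kG\,dQ\Big|\ge ce^{-A}|b_{k,d}-b'_{k,d}|-e^{-E}.$$
By (9), $|b_{k,d}-b'_{k,d}|\le\exp(C\sqrt E\log^3E)\,\epsilon$. Replace the intercepts, so that $\theta'=\theta$.

**Step 4: Recover the components.** Take $H$ from Proposition 5 with $\eta/2$ in place of $\eta$, evaluated at the first visit. The polynomial $W_kH$ is within $e^{-E}$ of $t^q$ on curve $k$, and vanishes on the others. Thus
$$\|p_{k,q}-p'_{k,q}\|_1\le\|(W_kH(Q-Q'))*\phi\|_1+2e^{-E}\le E^C\exp(E^{\beta+\eta/2})\,\epsilon.$$
All the replacements together multiplied $\epsilon$ by at most $\exp(C\sqrt E\log^3E)$. Since $\beta>1/2$, this proves (a).

**Step 5: The general case.** Return to the end of Step 2. All coordinates of all curves lie in a fixed interval $[c,1-c]$. The functions $\operatorname{logit}z$ and $(\operatorname{logit}z/a_{k,1})^q/w(z)$ are holomorphic on $|z-1/2|<1/2$. Their Taylor polynomials of degree $L$ at $1/2$ have error at most $Ce^{-cL}$ on that interval, and norm at most $(CE)^L$.

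The function
$$\operatorname{logit}z_{1,d}-\frac{a_{k,d}}{a_{k,1}}\operatorname{logit}z_{1,1}-b'_{k,d}$$
equals $b_{k,d}-b'_{k,d}$ on $\gamma_k$ and zero on $\gamma_k'$. Multiply its Taylor approximation by $W_k$ and apply (9). This bounds the intercept error by $E^C(CE)^L\epsilon+Ce^{-cL}$.

Next repeat Step 4, with $H$ the Taylor approximation of $(\operatorname{logit}z_{1,1}/a_{k,1})^q/w(z_{1,1})$. Only the first biomarker appears in $W_kH$, so the intercepts need not be replaced. We obtain the same bound for $\|p_{k,q}-p'_{k,q}\|_1$. Taking $L=\lfloor E/(8\log E)\rfloor$ proves (b). ∎

**Proof of Theorems 1(a) and 2(a).** We have $|\pi_k-\pi'_k|\le\|p_{k,0}-p'_{k,0}\|_1$. Since $|p'_{k,q}|\le Cp'$, we also have
$$\Big|\frac{p_{k,q}}p-\frac{p'_{k,q}}{p'}\Big|\,p\le|p_{k,q}-p'_{k,q}|+C|p-p'|.$$
Take $(\theta',\mu')=(\hat\theta,\hat\mu)$. Then $\mathrm{Err}$ is at most $C$ times the average of $\Delta$ over the $N$ schedules. Apply Proposition 7 with $E=\lceil\log N\rceil$ and $\eta/2$ in place of $\eta$, then apply Lemma 1. ∎

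## D Lower Bounds

### D.1 Imitating the healthy state

Write $\|F\|_*^2=\int|F|^2/\Gamma^-$. A bounded real function $v$ on $I$ is an *imitation of accuracy $\varepsilon$* for subtype $k$ if $\int_Iv=1$ and, for every schedule $x$ in the cohort,
$$\Big\|\int_I\phi(\cdot-\gamma_{k,x}(t))\,v(t)\,dt-\phi\Big\|_*\le\varepsilon.$$

**Lemma 8.** *Suppose two subtypes have imitations of accuracy $\varepsilon\le1/8$, bounded in absolute value by $\bar v$. Put $\tau=c\min\{1/\bar v,\ 1/(\varepsilon\sqrt N)\}$ with $c$ sufficiently small. Then Theorem 1(b) holds with the bound $\tau/2$.*

*Proof.* Call the subtypes $1$ and $2$, and their imitations $v_1$ and $v_2$. Start with every $\mu_k$ having density $1/(K|I|)$. Define $\mu^\pm$ by adding $\pm\tau v_1$ to the first density and $\mp\tau v_2$ to the second. For small $c$, both belong to $\mathcal M_+$. Their values of $\pi_1$ differ by $2\tau$.

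For each schedule, $\|p^+-p^-\|_*\le4\tau\varepsilon$. By (2),
$$\chi^2(p^+\,\|\,p^-)\le16c^2/N,\qquad\|p^+-p^-\|_1\le4\tau\varepsilon\le\tau/2.$$
For small $c$, the two laws of the cohort are therefore within total variation distance $1/3$. Also
$$\int|g_1^+-g_1^-|\min(p^+,p^-)\ge2\tau-2\|p^+-p^-\|_1\ge\tau.$$
For either loss, the errors of any estimate under $\mu^+$ and $\mu^-$ thus sum to at least $\tau$. Le Cam's two-point argument gives the claim. ∎

The next lemma moves a functional into the entry window.

**Lemma 9.** *Let $\Omega$ be an open horizontal strip or rectangle, symmetric about the real axis. Suppose it contains a nondegenerate compact real interval $I_0$ and a compact set $\mathcal K$. Let $\mathcal H$ be the real space of bounded holomorphic functions on $\Omega$ that are real on the real axis.*

*There is $C$ with the following property. If $B\ge1$ and a real linear functional $\mathcal L$ on $\mathcal H$ satisfies $\mathcal L1=1$ and $|\mathcal LF|\le e^B\sup_{\mathcal K}|F|$, then some function $v$ on $I_0$ satisfies*
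$$\int_{I_0}v=1,\qquad\|v\|_\infty\le e^{CB},\qquad\Big|\mathcal LF-\int_{I_0}Fv\Big|\le2e^{-B}\sup_\Omega|F|\quad(F\in\mathcal H).$$

*Proof.* The two-constants theorem gives $\omega\in(0,1)$ such that
$$\sup_{\mathcal K}|F|\le\big(\sup_{I_0}|F|\big)^\omega\big(\sup_\Omega|F|\big)^{1-\omega}.$$
Cauchy's estimate bounds $|F'|$ on $I_0$ by $C\sup_\Omega|F|$. Hence $(\sup_{I_0}|F|)^2\le C\|F\|_{L^1(I_0)}\sup_\Omega|F|$. Young's inequality now gives
$$|\mathcal LF|\le e^{CB}\|F\|_{L^1(I_0)}+e^{-B}\sup_\Omega|F|.$$
Extend $\mathcal L$ from the diagonal of $L^1(I_0)\oplus\mathcal H$ by Hahn–Banach. Its first component is integration against a function $v$ bounded by $e^{CB}$, and its second has norm at most $e^{-B}$. Taking $F=1$ shows $|\int v-1|\le e^{-B}$. Add a constant to $v$ to make its integral one. ∎

### D.2 Proof of Theorem 1(b)

Fix a subtype, with slopes $a$ and intercepts $b$. Put
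$$n=\Big\lfloor\frac{\log N}{(\log\log N)^2}\Big\rfloor,\qquad\Lambda=\frac{n^{1/(2D-1)}}{\log^3n},\qquad S=\{j\cdot a:j\in\mathbb Z_{\ge0}^D,\ j\ne0\}.$$
The number $\kappa$ of elements of $S$ in $(0,\Lambda]$ is at most $C\Lambda^D\le n$.

**Step 1: Suppress the nonzero frequencies.** With $T_n$ the Chebyshev polynomial, define
$$P(\lambda)=\frac{T_n(1+(\Lambda-\lambda)/(2n))}{T_n(1+\Lambda/(2n))}\prod_{u\in S,\ u\le\Lambda}\Big(1-\frac\lambda u\Big).$$
Then $P(0)=1$, and $P$ vanishes on $S\cap(0,\Lambda]$.

The denominator is at least $\frac12\,2^{\sqrt{n\Lambda}}$. The numerator has modulus at most one on $[\Lambda,\Lambda+4n]$. Beyond that interval, (4) bounds it by $e^{\sqrt{n\lambda}}\le e^{\lambda/2}$. For $\lambda\ge\Lambda$, the product has modulus at most $(\lambda/a_-)^\kappa\le(C\kappa)^\kappa e^{\lambda/2}$.

Since $\Lambda^D\log n=o(\sqrt{n\Lambda})$ and $\sqrt{n\Lambda}=n^\beta/\log^{3/2}n$, we conclude that
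$$\sup_{\lambda\in S}|P(\lambda)|e^{-\lambda}\le\exp(-n^\beta/\log^2n)=:\varepsilon_n.\tag{10}$$

**Step 2: Extrapolate to the healthy state.** Fix $t_0$ such that $\kappa_{m,d}=e^{a_d(t_0+x_m)+b_d}\le1/4$ for every schedule. In the variables $u_d=e^{a_d(t-t_0)}$, the coordinates of the curve are $\kappa_{m,d}u_d/(1+\kappa_{m,d}u_d)$. They are holomorphic and bounded by one on the polydisc $|u_d|\le2$.

By (2) and Cauchy's estimate, $F_y(t)=\phi(y-\gamma_{k,x}(t))$ has the expansion
$$F_y(t)=\phi(y)+\sum_{j\ne0}c_j(y)e^{(j\cdot a)(t-t_0)}\quad(\operatorname{Re}t\le t_0),\qquad\sum_j|c_j(y)|\le2^D\Gamma^+(y).$$
Define $\mathcal LF=(P(\partial_t)F)(t_0-1)$. By (10),
$$|\mathcal LF_y-\phi(y)|\le2^D\varepsilon_n\Gamma^+(y).$$
The functional $\mathcal L$ does not depend on the schedule.

**Step 3: Return to the entry window.** The polynomial $P$ has degree at most $2n$, and the absolute values of its coefficients sum to at most $e^{Cn}$. Let $\mathcal K\subset\Sigma$ be a fixed closed disc about $t_0-1$. Cauchy's estimate gives $|\mathcal LF|\le e^B\sup_{\mathcal K}|F|$ with $B=Cn\log n=o(\log N)$.

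Apply Lemma 9 with $\Omega=\Sigma$ and $I_0=I$. Together with (2), it gives an imitation of accuracy $C\varepsilon_n$, bounded by $N^{o(1)}$. This construction works for every subtype. Since $1/\varepsilon_n=N^{o(1)}$, Lemma 8 gives the lower bound
$$cN^{-1/2}\exp(n^\beta/\log^2n)\ge N^{-1/2}\exp\{(\log N)^{\beta-\eta}\}.\qquad∎$$

### D.3 Proof of Theorem 2(b) and (c)

For a commensurable subtype, write $a_d=l_da_0$ with positive integers $l_d$. Put $u=e^{a_0t}$ and $I_0=\{e^{a_0t}:t\in I\}$. The coordinates of the curve are
$$\frac{\kappa_{m,d}u^{l_d}}{1+\kappa_{m,d}u^{l_d}},\qquad\text{where now }\kappa_{m,d}=e^{a_dx_m+b_d}\in[c,C].$$
They all vanish at $u=0$.

**Part (b).** Let $H$ be a real polynomial of degree at most $L$ in these coordinates. Then
$$H(\gamma_{k,x})\prod_{m,d}(1+\kappa_{m,d}u^{l_d})^L$$
is a polynomial in $u$ of degree at most $CL$, with value $H(0)$ at $u=0$. Apply (4) and Nikolskii's inequality $\sup_{I_0}|P|\le C(1+\deg P)^2\|P\|_{L^1(I_0)}$. They give
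$$|H(0)|\le e^{CL}\|H\circ\gamma_{k,x}\|_{L^1(I)}.$$
By Hahn–Banach, there is $v$ with $\|v\|_\infty\le e^{CL}$ such that $\int_IH(\gamma_{k,x}(t))v(t)\,dt=H(0)$ for every such $H$. In particular, $\int_Iv=1$. This is where we use the common schedule, since $v$ depends on $x$.

For $z$ in the unit cube and complex $\zeta$ with $|\zeta|=\sqrt L$,
$$|\phi(y-\zeta z)|\le\phi(y)\exp(C\sqrt L\,|y|_1+CL).$$
The right side has $\|\cdot\|_*$-norm at most $e^{CL}$. By Cauchy's estimate, the Taylor remainder of $z\mapsto\phi(\cdot-z)$ after degree $L$ has norm at most $e^{CL}L^{-L/2}$. So $v$ is an imitation of accuracy $e^{CL}L^{-L/2}$.

Take $L=\lceil2\log N/\log\log N\rceil$. The accuracy is then $N^{-1+o(1)}$, and Lemma 8 gives the lower bound $ce^{-CL}\ge N^{-C'/\log\log N}$.

**Part (c).** On $[0,\max I_0]$, all coordinates lie in $[0,1-c]$. They are therefore holomorphic and bounded by one on a thin open rectangle $\Omega$ around this interval, uniformly over schedules.

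Apply Lemma 9 with $\mathcal LF=F(0)$ and $B=c_0\log N$, then change variables from $u$ to $t$. By (2), we obtain an imitation, valid for all schedules, of accuracy $CN^{-c_0}$ and bounded by $CN^{Cc_0}$. For sufficiently small $c_0>0$, Lemma 8 gives the lower bound $cN^{-1/2+c_0}\ge N^{-1/2+c_0/2}$. ∎
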